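\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\numberwithin{equation}{section}

\begin{document}

\title[Fluctuations for two-block Ising models]{Fluctuations for two-block Ising models at high and critical temperature: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of L\"owe and Schubert for the mean-field Ising model with two blocks of equal size and no external field. The Central Limit Theorem at high temperature and the non-Gaussian limit on the critical line both follow from one telescoping estimate for binomial coefficients and dominated convergence. At the endpoint of the critical line where the blocks do not interact, the original statement needs a correction, which we also prove.
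\end{abstract}

\maketitle

\section{Introduction}

In \cite{LS} L\"owe and Schubert determined the fluctuations of the magnetization in the Ising block model of Berthet, Rigollet and Srivastava \cite{BRS}. The purpose of this note is to derive their limit theorems from first principles.

Let $N$ be even, and split $\{1,\dots,N\}$ into two blocks $S$ and $S^c$ of size $n:=N/2$. For $\alpha,\beta\in\R$ and $\sigma\in\{-1,+1\}^N$ put
\[
H_N(\sigma):=-\frac{\beta}{2N}\sum_{i\sim j}\sigma_i\sigma_j-\frac{\alpha}{2N}\sum_{i\not\sim j}\sigma_i\sigma_j,
\qquad
\mu_N(\sigma):=\frac{e^{-H_N(\sigma)}}{\sum_{\sigma'}e^{-H_N(\sigma')}}.
\]
The sums in $H_N$ run over ordered pairs, and $i\sim j$ means that $i$ and $j$ lie in the same block. We study the vector $m=(m_1,m_2)$ of block magnetizations,
\[
m_1:=\frac1n\sum_{i\in S}\sigma_i,\qquad m_2:=\frac1n\sum_{i\notin S}\sigma_i .
\]
Distributions and expectations refer to $\mu_N$, and limits are taken along even $N$.

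For $\alpha=\beta$ this is the Curie-Weiss model. Its magnetization has Gaussian fluctuations of order $N^{-1/2}$ if $0<\beta<1$, and non-Gaussian fluctuations of order $N^{-1/4}$ if $\beta=1$, see \cite{SG}, \cite{EN}. For $0\le\alpha<\beta$ the phase transition takes place on the line $\alpha+\beta=2$, see \cite{BRS}. The first result concerns the high temperature side of this line. In the range $0\le\alpha<\beta$ it is \cite[Theorem 1.2]{LS}.

\begin{theorem}\label{high}
Let $\beta+|\alpha|<2$. Then $\sqrt N m$ converges in distribution to a centered Gaussian vector with covariance matrix
\[
s^2\begin{pmatrix}1&r\\ r&1\end{pmatrix},
\qquad\text{where}\quad
s^2=\frac{8-4\beta}{(2-\beta)^2-\alpha^2},\quad r=\frac{\alpha}{2-\beta}.
\]
\end{theorem}

The second result concerns the critical line and corresponds to \cite[Theorem 1.3]{LS}.

\begin{theorem}\label{crit}
Let $\alpha+\beta=2$.
\begin{itemize}
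\item[(a)] If $\alpha>0$, then $\bigl(N^{1/4}m_1,\frac{\sqrt N}{2}(m_1-m_2)\bigr)$ converges in distribution to a pair of independent random variables. The first has density proportional to $e^{-x^4/12}$. The second is centered Gaussian with variance $\frac{2}{2-(\beta-\alpha)}$.
\item[(b)] If $\alpha=0$, then $N^{1/4}m_1$ and $N^{1/4}m_2$ are independent, and each converges in distribution to the law with density proportional to $e^{-x^4/24}$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{LS} the two limits in (a) are stated for $0\le\alpha<\beta$, which admits $(\alpha,\beta)=(0,2)$. This point has to be excluded: the variance in (a) is not defined there, and (b) shows that $N^{1/4}m_1$ has a different limit. All other parameters of \cite[Theorem 1.3]{LS} are covered by (a).
\end{remark}

The proof in \cite{LS} smooths the law of $m$ by a Hubbard-Stratonovich transformation and locates the minimum of the resulting exponent by a contraction argument. It then estimates an inner, an intermediate and an outer region, and removes the smoothing with characteristic functions. The same transformation is used for more general block models in \cite{FC} and \cite{KLSS}. Other proofs rest on the method of moments \cite{KT} or, at high temperature, on Stein's method \cite{KLSS}, which also yields a rate. At high temperature there is moreover a local limit theorem \cite{FKT}, and there are extensions to random graphs \cite{BJS}, \cite{BCM}. In that regime one can also reweight the Central Limit Theorem for independent spins, after checking uniform integrability. This standard device breaks down on the critical line, where the reweighted Gaussian measure has infinite mass.

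We treat both regimes at once. The law of $m$ is the product of two \emph{critical} Curie-Weiss weights and an explicit Gaussian factor, and a telescoping sum controls these weights on their whole range. So there is no transformation to undo, no minimization problem and no decomposition into regions. We use neither Stirling's formula nor any limit theorem for independent or Curie-Weiss spins. The large deviation principle of \cite{LS} is not needed either, and we do not reprove it.

The ingredients have the following precedents. Comparing neighbouring binomial coefficients is the classical route to the de Moivre-Laplace theorem \cite[Chapter VII]{Fe}; see \cite{Sz} for approximations that reach into the tails. Reading off the quartic law from binomial weights goes back to Simon and Griffiths \cite{SG}. A bound like Lemma \ref{weights}(i) below is obtained in the proof of \cite[Lemma 2.2]{GLS} from Stirling's formula, with a separate argument for large magnetizations. For a single critical block, dominated convergence is applied to the Hubbard-Stratonovich variable in \cite[Lemma 4.1]{JLT}. Finally, a square is completed much as in \eqref{square} to maximize the free energy functional in \cite[Lemma 2.6]{KLSS}, following \cite{BRS}. What this note contributes is the combination of these ideas into one short argument.

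Section 2 contains the product formula and the estimate for the weights. In Section 3 we deduce Theorems \ref{high} and \ref{crit}.

\section{A product formula for the block magnetizations}

The block sums $K_1:=nm_1$ and $K_2:=nm_2$ take values in $\Lambda_N:=n+2\Z$. With
\[
a:=1-\frac{\beta+\alpha}{2},\qquad b:=1-\frac{\beta-\alpha}{2}
\]
we have $a+b=2-\beta$ and $b-a=\alpha$. Hence
\begin{equation}\label{square}
\begin{split}
-H_N&=\frac{\beta(K_1^2+K_2^2)+2\alpha K_1K_2}{2N}\\
&=\frac{K_1^2}{2n}+\frac{K_2^2}{2n}-\frac{a(K_1+K_2)^2+b(K_1-K_2)^2}{2N}.
\end{split}
\end{equation}
For $k\in\Lambda_N$ define
\[
q_N(k):=c_N\binom{n}{(n+k)/2}e^{k^2/(2n)},
\]
which is zero for $|k|>n$. The constant $c_N>0$ will be chosen below. Counting the configurations with given block sums, we obtain
\begin{equation}\label{product}
\mu_N(K_1=k_1,K_2=k_2)\ \propto\ q_N(k_1)\,q_N(k_2)\exp\Bigl(-\frac{a(k_1+k_2)^2+b(k_1-k_2)^2}{2N}\Bigr)
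\end{equation}
as a function of $(k_1,k_2)\in\Lambda_N^2$.

\begin{lemma}\label{weights}
The constants $c_N$ can be chosen so that
\begin{itemize}
\item[(i)] $q_N(k)\le\exp\bigl(1-\frac{k^4}{24N^3}\bigr)$ for all $N$ and all $k\in\Lambda_N$;
\item[(ii)] $q_N(k)\to\exp\bigl(-\frac23z^4\bigr)$ whenever $k=k(N)\in\Lambda_N$ and $k/N^{3/4}\to z\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Define even functions $R$ and $P$ on $\Lambda_N\cap[-n,n]$ by
\begin{equation}\label{defR}
q_N(k)=\exp\Bigl(\frac{k^2}{2n(n+1)}-R(k)\Bigr),\qquad P(k)=\frac{(k^2-1)^2}{12(n+1)^3}.
\end{equation}
Let $k_0\in\{0,1\}$ have the parity of $n$, and choose $c_N$ so that $R(k_0)=P(k_0)$.

Suppose that $j\pm1\in\Lambda_N\cap[0,n]$, and put $t:=j/(n+1)\in(0,1)$. The binomial coefficients in $q_N(j-1)$ and $q_N(j+1)$ have the quotient $\frac{n+1+j}{n+1-j}=\frac{1+t}{1-t}$. Since $\frac1{2n}-\frac1{2n(n+1)}=\frac1{2(n+1)}$, we find
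\begin{align*}
R(j+1)-R(j-1)&=\log\frac{1+t}{1-t}-2t=\frac23t^3+\frac25t^5+\cdots,\\
P(j+1)-P(j-1)&=\frac{j^2\bigl((j+2)^2-(j-2)^2\bigr)}{12(n+1)^3}=\frac23t^3.
\end{align*}
The series lies between $\frac23t^3$ and $\frac23t^3/(1-t^2)$. Summing over $j=k_0+1,k_0+3,\dots,|k|-1$ and using $R(k_0)=P(k_0)\ge0$ gives
\begin{equation}\label{sandwich}
P(k)\le R(k)\le\frac{P(k)}{1-k^2/(n+1)^2}\qquad\text{for all }k\in\Lambda_N\cap[-n,n].
\end{equation}

For (i) we may assume $|k|\le n$, so that $\frac{k^2}{2n(n+1)}\le\frac12$. From $n+1\le N$ and $(k^2-1)^2\ge\frac12k^4-1$ we get $R(k)\ge P(k)\ge\frac{k^4}{24N^3}-\frac12$, which proves (i). In (ii) we have $k/n\to0$ and $P(k)\to\frac23z^4$, so the claim follows from \eqref{defR} and \eqref{sandwich}.
\end{proof}

\section{Proof of Theorems \ref{high} and \ref{crit}}

Formula \eqref{product} suggests looking first at the sum and the difference of $K_1$ and $K_2$.

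\begin{lemma}\label{main}
Let $a\ge0$ and $b>0$. Put $\gamma:=\frac12$ if $a>0$, and $\gamma:=\frac34$ if $a=0$. Then
\[
(X_N,Y_N):=\Bigl(\frac{K_1+K_2}{N^{\gamma}},\frac{K_1-K_2}{\sqrt N}\Bigr)
\]
converges in distribution to the law with density proportional to
\[
f(x,y):=\begin{cases}
\exp\bigl(-\frac a2x^2-\frac b2y^2\bigr)&\text{if }a>0,\\[2pt]
\exp\bigl(-\frac1{12}x^4-\frac b2y^2\bigr)&\text{if }a=0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Given $(x,y)\in\R^2$, let $k_1$ and $k_2$ be the points of $\Lambda_N$ nearest to $\frac12(N^\gamma x+\sqrt Ny)$ and $\frac12(N^\gamma x-\sqrt Ny)$, respectively, with ties rounded up. Then
\[
x_N:=\frac{k_1+k_2}{N^\gamma}\qquad\text{and}\qquad y_N:=\frac{k_1-k_2}{\sqrt N}
\]
differ from $x$ and $y$ by at most $2/\sqrt N$. Since $a=0$ whenever $\gamma\ne\frac12$, the right hand side of \eqref{product} equals
\[
f_N(x,y):=q_N(k_1)\,q_N(k_2)\exp\Bigl(-\frac a2x_N^2-\frac b2y_N^2\Bigr).
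\]
The points $(x,y)$ that lead to a given pair in $\Lambda_N^2$ form a parallelogram whose area does not depend on the pair. Therefore, for bounded continuous $\varphi:\R^2\to\R$,
\begin{equation}\label{ratio}
\E\,\varphi(X_N,Y_N)=\frac{\int_{\R^2}\varphi(x_N,y_N)f_N(x,y)\,dx\,dy}{\int_{\R^2}f_N(x,y)\,dx\,dy}.
\end{equation}

Fix $(x,y)$ and apply Lemma \ref{weights}. If $a>0$, then $k_i/N^{3/4}\to0$ for $i=1,2$, so
\[
q_N(k_1)q_N(k_2)\to1,\qquad q_N(k_1)q_N(k_2)\le e^2 .
\]
If $a=0$, then $k_i/N^{3/4}\to x/2$ and $k_1^4+k_2^4\ge\frac18(k_1+k_2)^4=\frac18N^3x_N^4$, so
\[
q_N(k_1)q_N(k_2)\to e^{-x^4/12},\qquad q_N(k_1)q_N(k_2)\le e^{2-x_N^4/192}.
\]
In both cases $f_N\to f$ pointwise, and
\[
f_N(x,y)\le Ce^{-|x_N|-|y_N|}\le Ce^{4-|x|-|y|}
\]
with a constant $C$ that depends only on $a$ and $b$. By dominated convergence, \eqref{ratio} tends to $\int\varphi f\big/\int f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{high}]
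The assumption says that $a,b>0$. By Lemma \ref{main}, $(X_N,Y_N)$ converges in distribution to a pair of independent centered Gaussians with variances $1/a$ and $1/b$. Hence $\sqrt Nm=(X_N+Y_N,X_N-Y_N)$ has a centered Gaussian limit. As $4ab=(2-\beta)^2-\alpha^2$, both components of this limit have variance $\frac1a+\frac1b=\frac{2-\beta}{ab}=s^2$. Their correlation is $\frac{1/a-1/b}{1/a+1/b}=\frac{b-a}{a+b}=r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Now $a=0$ and $b=\alpha$. For (a), observe that
\[
N^{1/4}m_1=X_N+N^{-1/4}Y_N,\qquad \frac{\sqrt N}{2}(m_1-m_2)=Y_N,\qquad \frac1b=\frac{2}{2-(\beta-\alpha)}.
\]
By Lemma \ref{main}, $(X_N,Y_N)$ has the asserted limit. In particular $N^{-1/4}Y_N\to0$ in probability, and (a) follows.

In (b) we have $a=b=0$. By \eqref{product}, $K_1$ and $K_2$ are independent, each with law proportional to $q_N$. Given $x\in\R$, let $k$ be the point of $\Lambda_N$ nearest to $\frac12N^{3/4}x$, and put $x_N:=2k/N^{3/4}$, so that $|x_N-x|\le2N^{-3/4}$. For bounded continuous $\varphi:\R\to\R$ and $i=1,2$ we have, as in \eqref{ratio},
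\[
\E\,\varphi(N^{1/4}m_i)=\frac{\int_\R\varphi(x_N)\,q_N(k)\,dx}{\int_\R q_N(k)\,dx}.
\]
Lemma \ref{weights} gives $q_N(k)\to e^{-x^4/24}$ and $q_N(k)\le e^{1-x_N^4/384}\le Ce^{-|x|}$ with an absolute constant $C$. Dominated convergence completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BRS} Q.~Berthet, P.~Rigollet, and P.~Srivastava. Exact recovery in the Ising blockmodel. \emph{Ann. Statist.}, 47(4):1805--1834, 2019.

\bibitem{BCM} S.~Bhowal, A.~Chatterjee, and S.~Mukherjee. Scaling limits for Ising models on inhomogeneous random graphs and applications. arXiv:2608.12804, 2026.

\bibitem{BJS} A.~Bianchi, V.~Jacquier, and M.~Sfragara. The Ising model on a two-community stochastic block model. arXiv:2604.20631, 2026.

\bibitem{EN} R.~S. Ellis and C.~M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete}, 44:117--139, 1978.

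\bibitem{FC} M.~Fedele and P.~Contucci. Scaling limits for multi-species statistical mechanics mean-field models. \emph{J. Stat. Phys.}, 144:1186--1205, 2011.

\bibitem{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol.~I}. Wiley, New York, third edition, 1968.

\bibitem{FKT} M.~Fleermann, W.~Kirsch, and G.~Toth. Local central limit theorem for multi-group Curie-Weiss models. arXiv:2012.08349, 2020.

\bibitem{GLS} N.~Gantert, M.~L\"owe, and K.~Schnappinger. When does propagation of chaos in the critical Curie-Weiss model stop? arXiv:2609.02464, 2026.

\bibitem{JLT} J.~Jalowy, M.~L\"owe, and S.~Terveer. The speed of convergence for propagation of chaos in the mean-field Ising model. arXiv:2611.17911, 2026.

\bibitem{KT} W.~Kirsch and G.~Toth. Two groups in a Curie-Weiss model with heterogeneous coupling. \emph{J. Theoret. Probab.}, 33:2001--2026, 2020.

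\bibitem{KLSS} H.~Kn\"opfel, M.~L\"owe, K.~Schubert, and A.~Sinulis. Fluctuation results for general block spin Ising models. \emph{J. Stat. Phys.}, 178:1175--1200, 2020. Numbering as in arXiv:1902.02080.

\bibitem{LS} M.~L\"owe and K.~Schubert. Fluctuations for block spin Ising models. \emph{Electron. Commun. Probab.}, 23, 2018. Numbering as in arXiv:1806.06000.

\bibitem{SG} B.~Simon and R.~B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. \emph{Comm. Math. Phys.}, 33:145--164, 1973.

\bibitem{Sz} T.~Szabados. A simple wide range approximation of symmetric binomial distributions. arXiv:1612.01112, 2016.

\end{thebibliography}

\end{document}
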